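# Greedy Learning from the Worst Observed Costs Survives Light-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myopic adaptive real-time dynamic programming estimates each cost by its largest observed value and always acts greedily. We ask what it does when the costs are observed with unbounded additive noise, so that its estimates diverge. We show that the frequency of its suboptimal actions tends to zero almost surely, in every finite decision process, if and only if the noise satisfies a tail condition that Gaussian noise meets. This holds under the minimax criterion, and equally under the expected cost criterion. After a known drift is subtracted, the value table converges to a "balanced potential" of the process, which in general differs from the optimal cost function. This potential determines how often each action is used. We also treat self-play in deterministic games with noisy payoffs.

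**Keywords.** *reinforcement learning, greedy algorithms, sample maxima, max-balancing, dynamic games*

## 1 Introduction

A learner that averages its observations and acts greedily may abandon the best action for ever after a few unlucky trials. Guarantees for such learners rely on special structure, such as diverse contexts [3] or very many actions [4]. For finite classes of bandit problems with Gaussian noise, the structure needed is known exactly [16].

Szepesvári [17] proved that no structure is needed under the minimax criterion. His Myopic Adaptive Real-Time Dynamic Programming (MARTDP) algorithm never explores deliberately, yet it makes only finitely many suboptimal moves. For each transition it stores the *largest* cost seen so far.

This rule seems unusable once the costs are measured with Gaussian error. Every policy then has an infinite worst case, and the estimated cost of a transition grows without bound as it is used. In this paper we ask what the algorithm actually does in this situation. The answer has three parts.

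- It still learns the noiseless problem, in the sense that suboptimal actions have limiting frequency zero. We identify exactly the noise distributions for which this is true.
- The minimax criterion is not needed for this. It is pointed out in [17] that greedy learning fails under the expected cost criterion. Under the same noise distributions it succeeds, provided that the running maximum is kept as the cost estimate.
- The long-run behaviour can be described precisely. For Gaussian noise of variance $\sigma^2$, a state-action pair $u$ of a communicating process is used $t\exp(-(d(u)/\sigma+o(1))\sqrt{2\log t})$ times up to time $t$. The exponents $d(u)$ are the unique solution of a balancing problem on the process.

Section 2 fixes the model and the algorithm. Section 3 states and proves the two main theorems. Section 4 gives examples, treats games and discusses the limits of the results.

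## 2 Background

Let $P=(X,A,\mathcal A,p,c)$ be a finite Markovian Decision Process (MDP) with discount factor $0<\gamma<1$. The elements of $U=\{(x,a): a\in\mathcal A(x)\}$ are called *pairs*. For $u=(x,a)$ we write $x(u)=x$ and $T(u)=\{y:p(u,y)>0\}$. A *transition* is an $e=(u,y)$ with $y\in T(u)$, and its cost is $c(e)\in\mathbb R$.

As in [14], the criterion is given by a *decision function* $\rho(q,\phi)$, where $q$ is a probability vector on $X$ and $\phi:X\to\mathbb R$. We require $\rho(q,0)=0$ and

$$\min_{y:q(y)>0}(\phi-\psi)(y)\le\rho(q,\phi)-\rho(q,\psi)\le\max_{y:q(y)>0}(\phi-\psi)(y).\tag{1}$$

We also require $\rho(\cdot,\phi)$ to be continuous on each set of vectors with a common support. The maximum of $\phi$ over the support gives the minimax criterion, and the mean gives the expected cost criterion. Conditional value at risk and entropic risk also qualify.

Put $Q(u,f)=\rho(p(u,\cdot),c(u,\cdot)+\gamma f)$. By (1), the operator $(Gf)(x)=\min_aQ((x,a),f)$ is a monotone contraction. Its fixed point $v^*$ is the optimal cost function. A pair is *suboptimal* if $\Delta(u)=Q(u,v^*)-v^*(x(u))$ is positive.

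At time $t$ the learner uses the pair $u_t=(x_t,a_t)$, makes the transition $e_t=(u_t,x_{t+1})$ and receives the signal $c(e_t)+\xi_t$. The noise $\xi_t$ is independent of the past and of $e_t$, and has a fixed distribution unknown to the learner. *We assume throughout that $\Psi(z)=\Pr(\xi_t>z)$ is positive for every $z$.* The relevant tail condition is

$$\sum_{k\ge1}\frac{\Psi((k+1)\varepsilon)}{\Psi(k\varepsilon)}<\infty\qquad\text{for every }\varepsilon>0.\tag{2}$$

For real $n\ge0$ let $b(n)=\inf\{z\ge0:n\Psi(z)\le1\}$, the typical size of the largest of $n$ noise values. This function is nondecreasing and unbounded.

The algorithm is shown in Table 1. The numbers $n_t(u)$, $n_t(e)$ and $n_t(x)$ count the times $s<t$ with $u_s=u$, $e_s=e$ and $x_s=x$, respectively.

> 0. Set $c_0=0$ and $v_{-1}=0$. For $t=0,1,2,\dots$ do Steps 1–4.
> 1. For each pair already tried, let $p_t(u,y)=n_t(u,y)/n_t(u)$ and $Q_t(u,f)=\rho(p_t(u,\cdot),c_t(u,\cdot)+\gamma f)$. For untried pairs let $Q_t(u,f)=0$.
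> 2. Choose $F_t\subseteq X$ containing $x_t$. For $x\in F_t$ set $v_t(x)=\max\{v_{t-1}(x),\ \min_aQ_t((x,a),v_{t-1})\}$. Elsewhere set $v_t=v_{t-1}$.
> 3. Execute an action $a_t$ minimizing $Q_t((x_t,a),v_t)$.
> 4. Set $c_{t+1}(e_t)=\max\{c_t(e_t),\ c(e_t)+\xi_t\}$ and keep the other cost estimates.

**Table 1.** MARTDP for a decision function $\rho$. Ties and the sets $F_t$ may be settled by any non-anticipating rule.

Under the minimax criterion $Q_t(u,f)$ is nondecreasing in $t$ for $f\ge0$, so by induction the outer maximum in Step 2 is redundant. Table 1 is then the algorithm of [17], started from zero, with untried actions valued at zero.

An *end component* [1] is a nonempty set of pairs whose states are closed under its transitions and strongly connected by them. It is *terminal* if it contains all pairs at its states. A terminal component is accessible from every state and can never be left. In a communicating MDP the only terminal component is $U$.

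Let $B$ be a terminal component with state set $X_B$. A function $h:B\to\mathbb R$ is *balanced* if every $u\in B$ belongs to an end component on which $h\ge h(u)$. For $f:X_B\to\mathbb R$ define

$$Df(u)=f(x(u))-Q(u,f).$$

We call $w$ a *balanced potential* of $B$ if $Dw$ is balanced and $\max_BDw=0$. If $g=f'-f$, then (1) gives

$$g(x(u))-\gamma\max_{T(u)}g\ \le\ Df'(u)-Df(u)\ \le\ g(x(u))-\gamma\min_{T(u)}g.\tag{3}$$

## 3 Results

Let $N_t$ be the number of suboptimal actions taken before time $t$.

**Theorem 1 (Noise Tolerance Theorem).** *Fix a decision function.*

*(i) If (2) holds, then $N_t/t\to0$ almost surely, for every MDP and every starting state.*

*(ii) If (2) fails, then there is an MDP with one state and two actions in which $\limsup N_t/t\ge1/2$ almost surely.*

**Theorem 2 (Balanced Limit Theorem).** *Every terminal component has exactly one balanced potential $w$, and $d=-Dw$ satisfies $d\ge(1-\gamma)\Delta$. If (2) holds, then almost surely the learner enters a terminal component $B$, and for all $x\in X_B$ and $u\in B$,*

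$$v_t(x)-\frac{b(t)}{1-\gamma}\to w(x),\qquad b(t)-b(n_t(u))\to d(u).\tag{4}$$

The idea is that noise adds about $b(n_t(u))$ to the estimated cost of $u$. These surcharges are nearly balanced, because a pair cannot be used often unless some way back to it is used often. The main difficulty is to rule out lasting oscillations, in which different parts of the value table take turns to rise. We do this by passing to a continuous limit and showing that the limit cannot oscillate.

The first lemma is classical; see [2] for the almost sure stability of maxima. We include a proof in the form we need.

**Lemma 3.** *Assume (2), and let $M_n$ be the maximum of the first $n$ terms of an independent noise sequence. Then $M_n-b(n)\to0$ almost surely. For every $K\ge1$, the difference $b(Kn+K)-b(n)$ is bounded and tends to zero.*

*Proof.* Fix $\varepsilon>0$, and put $q_k=\Psi(k\varepsilon)$ and $r_k=q_{k+1}/q_k$. Let $\tau_k$ be the index of the first term exceeding $k\varepsilon$. It is geometric with mean $1/q_k$. The events $\{\tau_{k+1}\le1/q_k\}$ and $\{\tau_k>1/q_{k+1}\}$ each have probability at most $r_k$, so almost surely only finitely many occur.

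Let $1/q_k<n\le1/q_{k+1}$, which means $k\varepsilon<b(n)\le(k+1)\varepsilon$. For large $k$ we have $\tau_{k-1}<n<\tau_{k+2}$, and hence $|M_n-b(n)|\le2\varepsilon$. Also $2n\le1/q_{k+2}$ once $r_{k+1}\le1/2$, and then $b(2n)-b(n)\le2\varepsilon$. Since $\varepsilon$ is arbitrary and $b$ is monotone, both claims follow. ∎

**Lemma 4.** *A terminal component has at most one balanced potential $w$, and $d=-Dw$ satisfies $d\ge(1-\gamma)\Delta$.*

*Proof.* Suppose that $Df$ and $Df'$ are balanced and that $g=f'-f$ is not constant. Call $u$ *uneven* if $g$ is not constant on $\{x(u)\}\cup T(u)$. Uneven pairs exist by strong connectivity. An uneven pair is *rising* if $g\ge g(x(u))$ on $T(u)$, and *falling* if $g\le g(x(u))$ on $T(u)$.

If an end component contains an uneven pair, then the minimizers and the maximizers of $g$ on it are proper subsets of its states. By strong connectivity it has a rising pair at a minimizer and a falling pair at a maximizer.

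Choose $u$ to maximize $Df'$ among the uneven pairs. Since $Df'$ is balanced, we may take $u$ to be rising. Since $Df$ is balanced, $u$ lies in an end component on which $Df\ge Df(u)$. That component has a falling pair $u'$ with $g(x(u'))>g(x(u))$. By (3),

$$Df'(u')\ge Df(u')+(1-\gamma)g(x(u'))>Df(u)+(1-\gamma)g(x(u))\ge Df'(u),$$

which contradicts the choice of $u$. So two balanced potentials differ by a constant, and the normalization makes that constant zero.

Next, $Dw\le0$ means $w\le Gw$ on $X_B$, so $g=v^*-w$ is nonnegative there. By (3), every $u'\in B$ satisfies

$$d(u')-\Delta(u')\ge g(x(u'))-\gamma\max_{T(u')}g.$$

Given $u$, take an end component containing it on which $d\le d(u)$, and let $\bar g$ be the maximum of $g$ on its states. A pair of this component at a maximizer gives $(1-\gamma)\bar g\le d(u)$. Taking $u'=u$ then gives $\Delta(u)\le d(u)+\gamma\bar g\le d(u)/(1-\gamma)$. ∎

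We now turn to the algorithm. Write $\ell_t(u)=b(n_t(u))$. Let $j_t$ be the largest value of $v_t-v_{t-1}$ over the states accessible from $x_t$, including $x_t$ itself. The tables $v_t$ and $c_t$ are nonnegative and nondecreasing in $t$, and Steps 2 and 3 imply

$$Q_t(u_t,v_t)\le v_t(x_t)+j_t.\tag{5}$$

**Lemma 5.** *Assume (2). Almost surely the learner enters a terminal component $B$, and the following hold on $B$ as $t\to\infty$.*

*(a) The differences $\ell_t(u)-b(t)$ and $v_t(x)-b(t)/(1-\gamma)$ are bounded.*

*(b) $Df\le\ell_t+o(1)$, uniformly over $v_{t-1}\le f\le v_t$.*

*(c) $Dv_t(u_t)\ge\ell_t(u_t)-j_t-o(1)$.*

*(d) Each $u$ lies in an end component, depending on $t$, on which $\ell_t\ge\ell_t(u)-o(1)$.*

*Proof.* Draw in advance an independent list of successors for each pair and an independent list of noise values for each transition. Fix an outcome on which the former obey the strong law of large numbers and the latter obey Lemma 3. Constants $C$ may depend on this outcome and change from line to line, but do not depend on time.

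For some $\eta>0$ and all transitions $(u,y)$,

$$n_t(y)+1\ge n_t(u,y)\ge\eta\,n_t(u)-C.\tag{6}$$

Hence, by Lemma 3,

$$c_t(u,y)-c(u,y)-\ell_t(u)\ \text{ is bounded, and tends to }0\text{ as }n_t(u)\to\infty.\tag{7}$$

(a) The entry $v_t(x)$ is either zero or equals $\min_aQ_s((x,a),v_{s-1})$ for some $s\le t$. So for every pair $u$,

$$v_t(x(u))\le\ell_t(u)+C+\gamma\max v_t,\qquad\text{and thus}\qquad \max v_t\le\frac{b(t)}{1-\gamma}+C.\tag{8}$$

For a lower bound, let $L_t\ge0$ be the maximum of $b(n_s(x))/(1-\gamma)-v_s(x)$ over $s\le t$ and $x\in X$. Terms with $n_s(x)<3|A|$ are at most $C$. For any other term, let $u$ be the pair used most often at $x$ before time $s$. Let $r$ be the time of its last but one use before $s$, and let $r'<s$ be the next visit to $x$ after $r$. Put

$$m=\min_{y\in T(u)}\big(c_r(u,y)+\gamma v_r(y)\big).$$

Since $u$ had been tried and was greedy at time $r$, every pair at $x$ has $Q_r(\cdot,v_r)\ge m$. Every pair at $x$ also has $Q_{r'}(\cdot,v_{r'-1})\ge m$. For $u$ this follows from (1), and the data of the other pairs at $x$ have not changed. Thus $v_s(x)\ge m$.

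Now $n_r(u)\ge n_s(x)/|A|-2$. By (6), (7) and Lemma 3,

$$m\ge b(n_s(x))+\gamma\Big(\frac{b(n_s(x))}{1-\gamma}-L_t\Big)-C.$$

It follows that $L_t\le C+\gamma L_t$, so $v_t(x)\ge b(n_t(x))/(1-\gamma)-C$ for all $t$ and $x$.

Suppose $b(n_t(x))\ge b(t)-R$. This lower bound and (8) give $\ell_t(u)\ge b(t)-R/(1-\gamma)-C$ for *every* pair $u$ at $x$. By (6), a bound of the same form holds for $b(n_t(y))$ whenever $y\in T(u)$. Start from the most visited state, where $R\le C$, and repeat this step at most $|X|$ times. We find that $\ell_t\ge b(t)-C$ on all pairs accessible from that state.

Those pairs include a terminal component, which for large $t$ must therefore have been entered. Call it $B$. The most visited state eventually lies in $X_B$, and (a) follows.

(b) and (c). By (a), every pair of $B$ is used infinitely often. So $p_s(u,\cdot)\to p(u,\cdot)$, with equal supports eventually. By (7) and the continuity of $\rho$,

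$$Q_s(u,f)=Q(u,f)+\ell_s(u)+o(1)\qquad(s\to\infty).\tag{9}$$

This is uniform over $f$ of bounded oscillation, since by (1) $\rho$ is Lipschitz in its second argument and commutes with adding constants. The functions in (b) and (c) have bounded oscillation by (a). Claim (c) now follows from (5).

For (b), let $s\le t$ be the last time at which the entry at $x=x(u)$ increased. Then $s\to\infty$ with $t$, and

$$f(x)\le v_s(x)\le Q_s(u,v_{s-1})\le Q_s(u,f)\le Q(u,f)+\ell_t(u)+o(1).$$

(d) Put $n=n_t(u)$ and $R=2|U|/\eta$. One of the intervals $[nR^{-i-1},nR^{-i})$, $0\le i\le|U|$, contains none of the counts $n_t(u')$. Let $m$ be its right endpoint, and let $H=\{u':n_t(u')\ge m\}$. Pairs outside $H$ have been used at most $\eta m/2$ times in all, while each transition $(u',y)$ with $u'\in H$ has occurred at least $\eta m-C$ times.

For large $t$, therefore, only pairs of $H$ are used between some two consecutive occurrences of $(u',y)$. So $y$ leads back to $x(u')$ within $H$, and $H$ is a union of end components. Finally $u\in H$, and $b(m)=b(n)-o(1)$ by Lemma 3. ∎

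The next lemma rules out oscillations. Given $f_s$ and $h_s$ with $Df_s\le h_s$, call $u$ *tight* at $s$ if $Df_s(u)=h_s(u)$, and *slack* otherwise.

**Lemma 6.** *Let $f_s:X_B\to\mathbb R$ and $h_s:B\to\mathbb R$ be continuous and nondecreasing in $s\in\mathbb R$. Suppose that*

*(i) $Df_s\le h_s$ and $h_s$ is balanced for every $s$;*

*(ii) $h_s(u)$ is constant on every interval on which $u$ is slack;*

*(iii) $h_s(u)\to-\infty$ as $s\to-\infty$, for every $u$.*

*Then $Df_s=h_s$ for every $s$.*

*Proof.* Suppose not. Each pair is slack on an open set of parameters. So by (ii), the values $h_s(u)$ with $u$ slack at $s$ form a nonempty countable set. Choose $\lambda$ outside this set and below one of its elements.

The set of $s$ at which some slack pair has $h_s(u)>\lambda$ is nonempty and open, and it is bounded below by (iii). Shift the parameter so that its infimum is $0$. Then all pairs in $H=\{u:h_0(u)\ge\lambda\}$ are tight at $0$.

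Choose $\delta>0$ so small that $h_\delta<\lambda$ outside $H$ and

$$h_0(u)<h_0(u')\ \Longrightarrow\ h_\delta(u)<h_0(u').\tag{10}$$

We show that all pairs of $H$ stay tight on $[0,\delta]$, which contradicts the choice of the origin. Put $g_s=f_s-f_0$ and $m_s=h_s-h_0$.

*Claim. For $u\in H$ and $s\in[0,\delta]$, the function $g_s$ is constant on $\{x(u)\}\cup T(u)$.*

The claim suffices. By (3) it makes $Df_s(u)=Df_0(u)+(1-\gamma)g_s(x(u))$ nondecreasing on $[0,\delta]$. If $u$ were slack at $s$ and last tight at $s'<s$, then (ii) would give $h_s(u)=h_{s'}(u)=Df_{s'}(u)\le Df_s(u)$, a contradiction.

We prove the claim by downward induction on the values $r\ge\lambda$ taken by $h_0$. By balance, $\{h_0\ge r\}$ is a union of end components. Let $Z$ be a maximal one. Call $u\in Z$ *high* if $h_0(u)>r$; the claim holds for high pairs by induction. Fix $s\in[0,\delta]$. We show that $g_s$ is constant on the states of $Z$.

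Since the pairs of $Z$ are tight at $0$, (i) and (3) give

$$m_{s'}(u)\ge g_{s'}(x(u))-\gamma\max_{T(u)}g_{s'}\qquad(u\in Z,\ s'\ge0).\tag{11}$$

Let $\mu=\max_Zm_s$. Applying (11) at a maximizer of $g_s$ shows that $0\le g_s\le\mu/(1-\gamma)$ on the states of $Z$. If $\mu=0$ we are done.

Otherwise let $s'\in(0,s]$ be the first parameter with $\max_Zm_{s'}=\mu$, and let $K=\{u\in Z:m_{s'}(u)=\mu\}$. By (ii) and the minimality of $s'$, the pairs of $K$ are tight at $s'$. Let $S$ be the set of states of $Z$ from which a possibly empty path of high pairs leads to the state of a pair in $K$.

First, $T(u)\subseteq S$ for every $u\in K$. Indeed, $u$ lies in an end component $E$ on which $h_{s'}\ge r+\mu$. By (10) and the maximality of $Z$, we have $E\subseteq Z$. Every pair of $E$ is therefore high or in $K$. From $y\in T(u)$, follow a path in $E$ towards $x(u)$ and stop at the first state carrying a pair of $K$. This shows $y\in S$.

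Second, $g_{s'}=\mu/(1-\gamma)$ on $S$. Since $g_{s'}$ is constant along high pairs, its minimum over $S$ is attained at $x(u)$ for some $u\in K$. Tightness, (3) and $T(u)\subseteq S$ give $\mu\le(1-\gamma)g_{s'}(x(u))$. The opposite bound follows from $g_{s'}\le g_s$.

Now (11) shows that every pair of $Z$ at a state of $S$ belongs to $K$, and so has all its successors in $S$. By strong connectivity, $S$ contains all states of $Z$. On these states $\mu/(1-\gamma)=g_{s'}\le g_s\le\mu/(1-\gamma)$, which proves the claim. ∎

*Proof of Theorem 2.* Assume (2), fix an outcome satisfying Lemma 5, and restrict everything to $B$. Join the successive points $(v_t,\ell_t)$ by line segments, and parametrize the resulting curve by the sum of its coordinates. Every coordinate is nondecreasing, and hence 1-Lipschitz in this parameter.

Take any sequence $t_k\to\infty$. For each $k$, shift the parameter so that the vertex $t_k$ lies at $0$. Subtract $b(t_k)/(1-\gamma)$ from the $v$-coordinates and $b(t_k)$ from the $\ell$-coordinates, which leaves $Dv-\ell$ unchanged. By Lemma 5(a) and the Arzelà–Ascoli theorem, a subsequence of these curves converges locally uniformly on $\mathbb R$ to a continuous nondecreasing curve $(f_s,h_s)$. We check the hypotheses of Lemma 6.

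Hypothesis (i) follows from Lemma 5(b) and (d), because $\ell_t-\ell_{t-1}\to0$ and there are only finitely many end components.

For (ii), suppose $h_s(u)-Df_s(u)\ge2\varepsilon>0$ on $[s_1,s_2]$. For large $k$, Lemma 5(c) shows that $j_t\ge\varepsilon$ whenever $u_t=u$ and the vertex $t$ lies in this interval. The segment preceding such a vertex has parameter length at least $\varepsilon$, so there are at most $1+(s_2-s_1)/\varepsilon$ such times. Thus $n_t(u)$ grows by a bounded amount over the interval, and $\ell_t(u)$ grows by $o(1)$.

For (iii), Lemma 5(a) shows that the numbers $h_s(u)$ and $(1-\gamma)f_s(x)$ stay within a constant of one another. The sum of all coordinates is $s$ plus a constant, so they all tend to $-\infty$ with $s$.

By Lemma 6, $Df_0=h_0$, which is balanced. Also $\max h_0=0$, because the largest count lies between $t/|U|$ and $t$. So $f_0$ is a balanced potential, and by Lemma 4 it does not depend on the subsequence. This proves (4).

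The argument also proves existence for any given terminal component. It suffices to start the algorithm there with Gaussian noise, which satisfies (2) because $\Psi(z+\varepsilon)/\Psi(z)\le e^{-\varepsilon z/\sigma^2}$. Lemma 4 gives the remaining assertions. ∎

*Proof of Theorem 1.* (i) Pairs outside $B$ are used finitely often. If $u\in B$ and $\limsup n_t(u)/t>0$, then (4) and Lemma 3 give $d(u)=0$. Hence $\Delta(u)=0$.

(ii) Let (2) fail for $\varepsilon$, and use $q_k$ and $r_k$ as in Lemma 3. Give the two actions costs $0$ and $\varepsilon$. Let $\tau_k$ and $\tau'_k$ be the first indices at which their respective noise lists exceed $k\varepsilon$.

While exactly one action has a cost estimate above $(k+1)\varepsilon$, the other is chosen. So at time $\tau_{k+1}+\tau'_k$ the suboptimal action has been used exactly $\tau'_k$ times. It remains to show that $\tau_{k+1}\le\tau'_k$ infinitely often. This is a tail event, so positive probability is enough.

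Put $m_k=\lfloor1/q_k\rfloor$. With positive probability, $\tau_{k+1}\le m_k$ infinitely often:

- If $r_k\not\to0$, this follows from $\Pr(\tau_{k+1}\le m_k)\ge1-e^{-r_k/2}$ and Fatou's lemma.
- If $r_k\to0$, consider the event that the first list exceeds $(k+1)\varepsilon$ at some index in $(m_{k-1},m_k]$. These events are independent, with probabilities asymptotic to $r_k$, so the second Borel–Cantelli lemma applies.

The second list is independent of the first, and $\Pr(\tau'_k>m_k)\to1/e$. Along any fixed infinite set of indices, $\tau'_k>m_k$ therefore occurs infinitely often with probability at least $1/e$. Conditioning on the first list completes the proof. ∎

The closest earlier results on learning from worst observations concern bounded costs. Besides [17], they include Heger's minimax Q-learning [11] and the constant regret bound for worst-path learning in [6]. With one state, MARTDP is essentially the MIN rule of Galichet, Sebag and Teytaud [9], whose analysis uses the convergence of the sample extreme to a finite endpoint. We know of no earlier analysis of the rule under unbounded noise, even with one state.

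For deterministic transitions and $\gamma=1$, the existence of a balancing potential and its uniqueness up to a constant are the max-balancing theorem of Schneider and Schneider [15]. The first sentence of Theorem 2 is a counterpart for discounted, stochastic and nonlinear Bellman operators. Passing to a Lipschitz limit of the trajectory is a method borrowed from fluid limits in queueing theory [5].

## 4 Consequences for particular noises and for games

Theorem 2 turns into explicit rates once $b$ is known. For Gaussian noise, $b(n)=\sigma\sqrt{2\log n}+o(1)$, so almost surely

$$n_t(u)=t\exp\Big(-\big(d(u)/\sigma+o(1)\big)\sqrt{2\log t}\Big),\qquad u\in B.$$

If the rewards, that is, the negated costs, carry Gumbel noise, then $\Psi(z)=\exp(-e^{z/\sigma})$. Condition (2) holds and $b(n)=\sigma\log\log n$ for large $n$. This gives the power law

$$n_t(u)=t^{\,\exp(-d(u)/\sigma)+o(1)}.$$

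Condition (2) fails for exponential, Laplace and logistic noise. It also fails for every unbounded integer-valued noise, however thin its tail, as the choice $\varepsilon=1/2$ shows.

Noise also selects among optimal behaviours. Take a connected undirected graph with a loop at each vertex. Let moving to $y$, or staying there, cost $V(y)$, where $\min V=0$. Then $w=-V/(1+\gamma)$ gives

$$d(x,y)=\frac{V(x)+V(y)}{1+\gamma}.$$

This is symmetric and has minimum zero, so $w$ is the balanced potential. The learner therefore spends all but a vanishing fraction of its time at the *global* minima of $V$. This holds for every $\gamma$, although for small $\gamma$ it is optimal to stay for ever at any strict local minimum. Away from the global minima we have $w<0\le v^*$, so the limit of the value table differs from the optimal cost function.

For games we need a bound that does not rely on random transitions. Let $J_s=\sum_{k\ge0}\gamma^kc(e_{s+k})$ be the true discounted cost incurred from time $s$ on.

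**Proposition 7.** *Assume (2) and the minimax criterion. Let $x_{t+1}\in T(u_t)$ be chosen by an arbitrary non-anticipating opponent. Then almost surely*

$$\frac1t\sum_{s<t}\big(J_s-v^*(x_s)\big)^+\to0.$$

*Proof.* Use noise lists as in Lemma 5. Fix $t$ and put $\beta=\max_e(c_t(e)-c(e))$. By Lemma 3, $-C\le\beta\le b(t)+o(1)$ and $b(t)=O(\log t)$. For $s\le t$ we have $0\le c_s\le c+\beta$, so by induction $v_s\le v^*+\beta/(1-\gamma)$. Hence

$$z_s:=J_s+\frac{\beta}{1-\gamma}-v_s(x_s)\ \ge\ J_s-v^*(x_s).$$

If $s<t$ and $e_s$ has occurred before, then $Q_s(u_s,v_s)\ge c_s(e_s)+\gamma v_s(x_{s+1})$, and (5) gives

$$z_s\le\gamma z_{s+1}+\big(c(e_s)+\beta-c_s(e_s)\big)+j_s+j_{s+1}.$$

The number of first occurrences is bounded. Each $z_s$ with $s\le t$ is $O(b(t))$, and so is $\sum_{s\le t}j_s$. Lemma 3 also gives $c_s(e_s)-c(e_s)\ge b(n_s(e_s))-o(1)$ as $s\to\infty$. Summing positive parts, we obtain

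$$(1-\gamma)\sum_{s<t}z_s^+\le|U||X|\sum_{n<t}\big(b(t)-b(n)\big)+o(t).$$

The last sum is at most $b(t)+t\int_0^1(b(t)-b(\alpha t))\,d\alpha$. By Lemma 3 the integrand tends to zero and is at most $C(1+\log(1/\alpha))$. Dominated convergence finishes the proof. ∎

Now consider an alternating zero-sum deterministic game with value $V^*$, in which positions record the last move. As explained in [17], each player faces a minimax MDP with discount factor $\gamma^2$ whose transitions are rounds of two moves. Let both players run MARTDP, the maximizer on negated costs. Let each observe the cost of a round through its own independent noise satisfying (2).

Index time by single moves. If the minimizer's move at time $s$ gives away $\Delta_s$ relative to $V^*$, then

$$\Delta_s=\big(J_s-V^*(x_s)\big)+\gamma\big(V^*(x_{s+1})-J_{s+1}\big).$$

Proposition 7, applied to each player, shows that the positive parts of both terms average to zero. The same argument applies to the maximizer's moves. Thus in noisy self-play the frequency of suboptimal moves tends to zero almost surely.

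Our theorems also cover the thresholded criterion proposed at the end of [17], namely $\rho(q,\phi)=\max\{\phi(y):q(y)>\theta\}$ with $0<\theta<1/|X|$. The proofs use the continuity of $\rho$ only at the true transition probabilities. So if none of these equals $\theta$, a fixed threshold gives $N_t/t\to0$ under any noise satisfying (2). This does not settle the conjecture made there about moving thresholds without noise.

The results have three limitations. First, optimality in finite time is lost, since every pair of $B$ is used infinitely often. Second, the noise must have the same distribution on all transitions; otherwise the running maxima compare tails as well as costs. Third, the Gaussian and Gumbel rates are far from the logarithmic rates of deliberate exploration [13]. A related obstruction is known for bandits with bounded rewards: no index computed from an arm's own history, and updated only when that arm is used, has polylogarithmic regret on all instances [10].

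In effect, the noise gives each pair the bonus $b(t)-b(n_t(u))$. Designed biases that make greedy control self-optimizing go back at least to Kumar and Becker [12], and appear in incremental Q-learning [7] and in real-time dynamic programming with confidence bonuses [8]. Here the bonus arises without a clock, a tuning parameter or any knowledge of the noise. Condition (2) says exactly when it fades enough, on frequently used actions, for the true costs to decide.

## References

1. L. de Alfaro. *Formal Verification of Probabilistic Systems.* PhD thesis, Stanford University, 1997.
2. O. Barndorff-Nielsen. On the limit behaviour of extreme order statistics. *Ann. Math. Statist.*, 34:992–1002, 1963.
3. H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. arXiv:1704.09011, 2017.
4. M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.
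5. J.G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.*, 5:49–77, 1995.
6. Y. Du, S. Wang, and L. Huang. Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. In *Int. Conf. on Learning Representations*, 2023.
7. E. Even-Dar and Y. Mansour. Convergence of optimistic and incremental Q-learning. In *Advances in Neural Information Processing Systems 14*, 2001.
8. Y. Efroni, N. Merlis, M. Ghavamzadeh, and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. In *Advances in Neural Information Processing Systems 32*, 2019.
9. N. Galichet, M. Sebag, and O. Teytaud. Exploration vs exploitation vs safety: risk-aware multi-armed bandits. In *Asian Conf. on Machine Learning*, 2013. arXiv:1401.1123.
10. A. Gore and S. Kalyanakrishnan. Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.
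11. M. Heger. Consideration of risk in reinforcement learning. In *Int. Conf. on Machine Learning*, 1994.
12. P.R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automatic Control*, 27:137–146, 1982.
13. T.L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.
14. M.L. Littman and Cs. Szepesvári. A generalized reinforcement-learning model: convergence and applications. In *Int. Conf. on Machine Learning*, 1996.
15. H. Schneider and M.H. Schneider. Max-balancing weighted directed graphs and matrix scaling. *Mathematics of Operations Research*, 16:208–222, 1991.
16. A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.
17. Cs. Szepesvári. Learning and exploitation do not conflict under minimax optimality. In *European Conf. on Machine Learning*, 1997.
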